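# Learning to Decide Without Derivatives: Dimension-Free Simulation of Inexact Local Methods on the Smoothed Decision Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only decision-focused learning (DFL) needs neither optimal decisions nor derivatives, but its solver calls grow with the number of trained parameters. We show that this growth is avoidable when costs are bounded and the benchmark is the Gaussian-smoothed decision cost. The predictor, solver, and recourse rule may be arbitrary. First, any method that combines past gradients with bounded coefficients, and tolerates small gradient errors, can be simulated with polynomially many solver calls, independently of the dimension. Second, up to a rotation and added dummy parameters, the same holds for every deterministic method that stays in a bounded region and sees the entire smoothed landscape, to finite accuracy, within a constant radius of each query. In particular, a dimension-free polynomial number of solver calls reaches an approximate local minimum over any constant radius. The output is a random predictor whose expected cost matches the simulated value. The polynomials have high degree, and the local-minimum result may need exponential arithmetic between solver calls.

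## 1 Introduction

Many operational decisions are produced by a predictor followed by an optimization solver. *Decision-focused learning* (DFL) trains the predictor on the cost of the resulting decisions (Elmachtoub and Grigas, 2022). For discrete problems this cost is discontinuous, and most training methods obtain a signal from relaxed derivatives or from optimal reference decisions. PolyStepOR (Nguyen et al., 2026) uses neither. It perturbs the predictor, runs the solver, and reads the realized cost, so it also accommodates heuristics and predicted constraints.

The price is the number of solver calls. Each step evaluates a number of candidates proportional to the search dimension. In the matching experiment of Nguyen et al., a network with 573,601 parameters is therefore trained in a 512-dimensional subspace. Their guarantee is stationarity of a smoothed cost within the subspace, up to a bias term. This leaves a basic question: *how much is lost by replacing derivatives with forward evaluations, and must the loss grow with the model?*

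In this work, we show that the loss is polynomial and does not depend on the number of parameters $d$. A few scalar costs cannot determine a $d$-dimensional gradient, but training does not need to determine it. The estimation error is nearly isotropic Gaussian noise, so it can replace part of the noise that the next probe would add anyway. The difficulty is that this error is reused at every later step, and a nonconvex trajectory can amplify it exponentially. We control this dependence by showing that every relevant trajectory has a short approximate description. Our contributions are the following, all for bounded costs and Gaussian smoothing.

1. We simulate any $k$-step inexact gradient method whose queries combine earlier gradients with bounded coefficients. The simulation takes $k$ parallel rounds, polynomial time, and a number of solver calls independent of $d$ (Theorem 1). No convexity, stability, or low-rank assumption is needed.
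2. We extend the simulation, up to rotation and padding, to deterministic methods with bounded queries that approximately observe the whole landscape in a ball of radius $r$ (Theorem 2). The overhead is polynomial in $e^{r^2}$, and such a dependence is necessary (Proposition 5).
3. We derive dimension-free guarantees beyond stationarity: approximate local optimality for every bounded pipeline, and global optimality when the smoothed cost is quasar-convex (Corollaries 3 and 4).

## 2 Related work

**Derivative-free DFL.** PolyStepOR builds on PolyStep (Le, 2026). Both use a softmax over polytope probes and prove stationarity bounds for a ball-smoothed loss. We keep their cost oracle, but use Gaussian probes and a linear update, as in evolution strategies (Salimans et al., 2017). Caramanis et al. (2023) obtain quasar-convex landscapes for combinatorial solution samplers with bilinear costs. Our question is which oracle is needed to descend a given landscape.

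**Dimension dependence.** Standard zeroth-order methods pay a factor of order $d$ over gradient methods, and this is necessary in standard models (Duchi et al., 2015; Nesterov and Spokoiny, 2017). The factor can be replaced by a Hessian trace or effective rank when that quantity is small (Yue et al., 2023; Malladi et al., 2023). For a smoothed bounded loss, the trace can be of order $\sqrt d$. Farzin et al. (2026) compare zeroth- and first-order iterations through a stability property and a bound on estimator variance. Gopi et al. (2022) sample from Gaussian-regularized convex Lipschitz potentials with a number of value queries polylogarithmic in $d$. Our simulation theorems assume only boundedness of the loss.

**Implicit gradients.** The closest earlier work is on testing low-dimensional functions (De et al., 2019, 2021). It uses smoothed gradients at random points to span the relevant directions, and measures their inner products without computing them. We borrow both ideas for Theorem 2. There, gradients are taken at explicitly sampled points. An optimizer must move along its implicit gradients and differentiate again, many times in sequence. Theorem 1 supplies this step.

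**Proof techniques.** Trading displacement noise for smoothing variance is the heat-semigroup identity behind stochastic localization (Eldan, 2013). Stochastic-gradient samplers make a similar subtraction (Ahn et al., 2012). Controlling adaptivity by description length follows Dwork et al. (2015). We also use Gaussian reweighting within a ball (Carmon et al., 2023) and the resisting rotation of Nemirovski and Yudin (1983).

## 3 Problem setup

Let $\phi_\theta$ be a predictor with parameters $\theta\in\mathbb R^d$, let $S$ be an exact or heuristic solver, and let $\ell\in[0,1]$ be the task loss, including any repair cost. We assume only that their composition is measurable. The objective is
$$L(\theta)=\mathbb E_{(z,c)}\,\ell\big(S(\phi_\theta(z)),c\big),$$
where instances come from a training set or a population. A *forward evaluation* at $\theta$ draws an independent instance and returns its realized cost. It uses one solver call and no reference decision.

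We choose coordinates in which the initial predictor is $0$ and the probe scale is $1$. For $\xi\sim\gamma=N(0,I_d)$, define
$$F_v(\theta)=\mathbb E\,L(\theta+\sqrt v\,\xi),\qquad F=F_1.$$
Our algorithms return a pair $(\hat\theta,\hat v)$. Drawing $\hat\theta+\sqrt{\hat v}\,\xi$ once gives an ordinary predictor whose expected *unsmoothed* cost is $F_{\hat v}(\hat\theta)$.

Norms are Euclidean for vectors and Frobenius for matrices and tensors. The letter $C$ denotes absolute constants. Throughout, $\varepsilon,\eta\in(0,1)$ and $\Lambda,R,r\geq1$.

**Span methods.** A *$(k,\Lambda)$-span method* makes $k$ calls to an oracle that returns a value $f_t$ and a vector $g_t$. Call $t$ has a variance $s_t\in[1/3,1]$ and a query point
$$a_t=b_t+\sum_{j<t}\alpha_{tj}g_j,\qquad \|\alpha_t\|_1\leq\Lambda. \tag{1}$$
The method chooses $s_t$, $b_t\in\mathbb R^d$, and $\alpha_t$ from its own random draws and the earlier values. The constraints must hold for every sequence of values. A run is *$\varepsilon$-accurate* if, for all $t$,
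$$|f_t-F_{s_t}(a_t)|\leq\varepsilon,\qquad \|g_t-\nabla F_{s_t}(a_t)\|\leq\varepsilon .$$
Taking $s_t=1$ covers gradient descent on $F$, heavy-ball and Nesterov momentum, value-based line searches, and random restarts.

**Local methods.** A *$(k,R,r)$-local method* on $\mathbb R^D$ is a deterministic, measurable procedure that makes $k$ queries $q_t$ with $\|q_t\|\leq R$ and outputs the last one. Each query is answered by a continuous function $\varphi_t$ on the ball of radius $r$. A run is *$\varepsilon$-accurate for a function $\tilde F$* if
$$|\varphi_t(x)-\tilde F(q_t+x)|\leq\varepsilon\qquad\text{for all }t\text{ and }\|x\|\leq r.$$
There is no span restriction and no limit on computation. Finite differences of $\varphi_t$ approximate derivatives of every fixed order in every direction. The model therefore includes inexact Newton and tensor methods.

## 4 Method

### 4.1 Reusing estimation error as probe noise

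Suppose we hold $a+\sigma\zeta$ in place of $a$, where $\zeta$ is standard Gaussian. Adding a probe of variance $s-\sigma^2$ gives a point with law $N(a,sI)$. Thus
$$\mathbb E_\zeta\,\nabla^jF_{s-\sigma^2}(a+\sigma\zeta)=\nabla^jF_s(a),\qquad j\geq0. \tag{2}$$
Algorithm 1 runs a span method on estimated gradients and subtracts their accumulated variance from the probe variance.

> **Algorithm 1. Forward simulation of a span method**
>
> **Require:** a $(k,\Lambda)$-span method, accuracy $\varepsilon$, and probe count $m\geq12\Lambda^2$.
>
> For $t=1,\dots,k$:
> 1. Obtain $(s_t,b_t,\alpha_t)$ from the method.
> 2. Set $\theta_t=b_t+\sum_{j<t}\alpha_{tj}\hat g_j$ and $v_t=s_t-\sum_{j<t}\alpha_{tj}^2/(4mv_j)$.
> 3. For $i=1,\dots,m$, draw $\xi_i\sim\gamma$ and make a forward evaluation at $\theta_t+\sqrt{v_t}\,\xi_i$. Draw a bit $Y_i$ whose mean is the returned cost.
> 4. Set $\hat g_t=\frac1{2m\sqrt{v_t}}\sum_i(2Y_i-1)\xi_i$.
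> 5. Round $\frac1m\sum_iY_i$ to the nearest multiple of $\varepsilon/2$ and report it as $f_t$.

By induction, $s_t\geq v_t\geq s_t-\Lambda^2/m\geq1/4$.

### 4.2 The hidden run

Define $g_t=\nabla F_{v_t}(\theta_t)$, and define $a_t$ from these vectors by Eq. (1). We call $(a_t,f_t,g_t)_{t\leq k}$ the *hidden run*. The algorithm never learns $g_t$ or $a_t$. Indeed, $\|\hat g_t-g_t\|$ is of order $\sqrt{d/m}$, which may be arbitrarily large.

**Evaluation budget.** Algorithm 1 makes $km$ solver calls in $k$ parallel rounds. It uses $O(k(k+m)d)$ further arithmetic operations, in addition to those of the simulated method.

## 5 What can forward evaluations reproduce?

The first result says that the hidden run is a valid run of the gradient method, and that the predictors we hold are as good as its iterates. All proofs are in Appendix A.

**Theorem 1 (Simulation of span methods).** *Run Algorithm 1 on any $(k,\Lambda)$-span method with*
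$$m\geq C\,k\Lambda^2\Big(\Lambda^2+\log\frac2\varepsilon+\frac1\eta\Big)\Big(\frac1{\varepsilon^2}+\Lambda^4\Big). \tag{3}$$
*For every $d$ and every pipeline with costs in $[0,1]$, with probability at least $1-\eta$, the hidden run is $\varepsilon$-accurate and*
$$|F_{v_t}(\theta_t)-F_{s_t}(a_t)|\leq\varepsilon\qquad\text{for all }t\leq k.$$

The hidden run need not stay near the run with exact gradients. What transfers is any cost guarantee that holds for all $\varepsilon$-accurate runs.

**Beyond gradients.** Near a degenerate saddle, the gradient can be negligible although a much cheaper predictor lies a short distance away. A local method sees this predictor, and forward evaluations can match that ability too.

Call $\Pi:\mathbb R^D\to\mathbb R^d$ a *padding map* if it is linear and $\Pi\Pi^\top=I_d$. Then $L\circ\Pi$ is the same problem with dummy parameters added and the coordinates rotated. Its smoothed cost is $F\circ\Pi$.

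**Theorem 2 (Simulation of local methods).** *There is a universal polynomial $M=M(k,R,e^{r^2},1/\varepsilon,1/\eta)$ with the following property. Let $\mathcal A$ be a $(k,R,r)$-local method on $\mathbb R^D$, where $D\geq d+M$. There is an algorithm that makes at most $M$ forward evaluations and returns $\hat\theta\in\mathbb R^d$ and $\hat v\in[1-\varepsilon,1]$.*

*For every pipeline with costs in $[0,1]$, with probability at least $1-\eta$, there are a padding map $\Pi$ and a run of $\mathcal A$, $\varepsilon$-accurate for $F\circ\Pi$, whose output $q$ satisfies*
$$\sup_{\|y\|\leq r}\big|F_{\hat v}(\hat\theta+y)-F(\Pi q+y)\big|\leq\varepsilon. \tag{4}$$

Consider any class of bounded losses closed under padding maps. Theorem 2 converts every dimension-free worst-case cost guarantee for an inexact local method on that class into one for forward evaluations. The class of all bounded losses already gives the following.

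**Corollary 3 (Local optimality).** *For every pipeline with costs in $[0,1]$, $\mathrm{poly}(e^{r^2},1/\varepsilon,1/\eta)$ forward evaluations produce $(\hat\theta,\hat v)$ with $\hat v\in[1-\varepsilon,1]$ such that, with probability at least $1-\eta$,*
$$F_{\hat v}(\hat\theta)\leq\min_{\|y\|\leq r}F_{\hat v}(\hat\theta+y)+\varepsilon .$$
*On the same event, $F_{\hat v}(\hat\theta)\leq F(a)+\varepsilon$ for some $a$ with $\|a\|\leq4r/\varepsilon$, $F(a)\leq F(0)$, and $F(a)\leq\min_{\|y\|\leq r}F(a+y)+\varepsilon$.*

This excludes saddles of every order, and local minima that can be improved by more than $\varepsilon$ within distance $r$. The procedure minimizes explicit nonconvex models, which uses no solver calls but may take exponential time. Under a landscape condition, Theorem 1 gives a global guarantee in polynomial time.

**Corollary 4 (Quasar-convex landscapes).** *Let costs lie in $[0,1]$, $\|\theta^\star\|\leq R$, and $\lambda\in(0,1]$. Suppose*
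$$\langle\nabla F(a),a-\theta^\star\rangle\geq\lambda\big(F(a)-F(\theta^\star)\big)\qquad\text{whenever }\|a-\theta^\star\|\leq R.$$
*Then $\mathrm{poly}(R,1/\lambda,1/\varepsilon,1/\eta)$ forward evaluations and polynomial time give $F_{\hat v}(\hat\theta)\leq F(\theta^\star)+\varepsilon$ with probability at least $1-\eta$.*

**What smoothing costs.** A probe has length about $\sqrt d$, but the benchmark $F$ need not deteriorate with $d$. Take an affine predictor and an exact linear solver over a finite set $\mathcal X$. Let $\mu(z,\theta)$ be the decision margin of Nguyen et al. (2026, Proposition 2), the distance from $\theta$ to the nearest tie. A probe prefers a fixed alternative decision with probability at most $e^{-\mu^2/2}$. Hence
$$F(\theta)\leq L(\theta)+\mathbb E_z\min\big\{1,\ |\mathcal X|e^{-\mu(z,\theta)^2/2}\big\}.$$
Margins of $\sqrt{2\log(|\mathcal X|/\varepsilon)}$ thus make the benchmark at most $\varepsilon$ above the true decision cost, in every dimension.

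**What cannot be simulated.** One family of examples shows that three restrictions above are needed. It is a hidden cap with a radial cutoff, a construction also used for Gaussian tilting in arXiv:2612.35381.

**Proposition 5 (Limits).** *Let $r\geq3$, $d\geq16r^2$, and let $u$ be a uniformly random unit vector. Set $L(\theta)=0$ if $\langle u,\theta\rangle\geq r-2$ and $\|\theta\|\leq2\sqrt d$, and $L(\theta)=1$ otherwise. Then $F(ru)\leq0.03$, and $\nabla F(0)$ is a negative multiple of $u$. An algorithm making $T$ evaluations of $L$*

1. *returns a point of cost $0$ with probability at most $(T+1)e^{-(r-2)^2/8}$;*
2. *returns $(\hat\theta,\hat v)$ with $\|\hat\theta\|\leq\rho$ and $F_{\hat v}(\hat\theta)\leq1/2$ with probability at most $2^Te^{-d/(2\rho^2)}$.*

By the first part, the overhead in Theorem 2 must be exponential in $r^2$, and exact gradients cannot be simulated at polynomial cost. By the second, an output of bounded norm needs $\Omega(d)$ evaluations. The noise left in $\hat\theta$ is therefore essential, and it reconciles our results with the classical lower bounds.

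## 6 Discussion and conclusion

For bounded costs and a Gaussian-smoothed benchmark, finite-accuracy derivatives save at most a polynomial number of solver calls in the two models studied here. The saving does not grow with the number of parameters. A restricted search subspace is thus not needed, in principle, to control the evaluation budget.

The results are theoretical, and we report no experiments. They do not analyze the softmax update of PolyStepOR. Theorem 2 does not transfer guarantees that rely on a preferred coordinate system, such as sparsity. The polynomials are unoptimized and far too large for direct use. Finding their optimal degrees is the main open problem.

## References

- Ahn, Korattikara, and Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. ICML, 2012.
- Boucheron, Lugosi, and Massart. *Concentration Inequalities*. Oxford, 2013.
- Caramanis, Fotakis, Kalavasis, Kontonis, and Tzamos. Optimizing solution-samplers for combinatorial problems. arXiv:2310.05309, 2023.
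- Carmon, Jambulapati, Jin, Lee, Liu, Sidford, and Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- De, Mossel, and Neeman. Is your function low-dimensional? COLT, 2019.
- De, Mossel, and Neeman. Robust testing of low-dimensional functions. STOC, 2021.
- Duchi, Jordan, Wainwright, and Wibisono. Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*, 2015.
- Dwork, Feldman, Hardt, Pitassi, Reingold, and Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- Elmachtoub and Grigas. Smart "predict, then optimize". *Management Science*, 2022.
- Farzin, Braun, and Shames. From cursed to competitive: Closing the ZO-FO gap via input-to-state stability. arXiv:2604.25372, 2026.
- Gopi, Lee, and Liu. Private convex optimization via exponential mechanism. arXiv:2203.00263, 2022.
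- Le. Training non-differentiable networks via optimal transport. arXiv:2605.01928, 2026.
- Ledoux and Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
- Nemirovski and Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov and Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Nguyen, Gust, and Le. PolyStepOR: Learning to decide without optimal decisions. arXiv:2609.32465, 2026.
- Salimans, Ho, Chen, Sidor, and Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.
- Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- *The dimension-free query complexity of exact Gaussian tilting*. arXiv:2612.35381, 2026.
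- Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Yue, Yang, Fang, and Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

## Appendix A. Full analysis and proofs

We first treat one fixed query, then an adaptive sequence of queries, and finally local methods. We use the following standard facts.

- **Gaussian Poincaré and concentration** (Boucheron et al., 2013). A smooth vector-valued $h$ satisfies $\mathbb E\|h(\xi)-\mathbb Eh\|^2\leq\mathbb E\|\nabla h(\xi)\|^2$. A real $A$-Lipschitz function of $\xi$ exceeds its mean by more than $A\sqrt{2u}$ with probability at most $e^{-u}$.
- **Sudakov's inequality** (Vershynin, 2018). A bounded set $T\subset\mathbb R^d$ has a $\rho$-net of log-cardinality at most $C(\mathbb E\sup_{x\in T}\langle x,\xi\rangle)^2/\rho^2$.
- **Entropy power** (Stam, 1959). For i.i.d. vectors with finite entropy and second moment, $m^{-1/2}\sum_{i\leq m}X_i$ has differential entropy at least that of $X_1$.
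- **Change of measure.** Data processing gives $P(A)\log(1/Q(A))\leq\mathrm{KL}(P\|Q)+\log2$ for every event $A$.
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). The expected uniform absolute deviation of an empirical mean is at most twice the expected supremum of the absolute Rademacher average. Applying $A$-Lipschitz maps that vanish at $0$ to the summands multiplies the latter by at most $2A$.

### A.1 A single query

**Lemma 6 (Derivative bounds).** *For $j\geq1$, $\|\nabla^jF_v\|\leq\sqrt{j!}/(2v^{j/2})$. For $v\geq1/4$, the first three derivatives have norms at most $1$, $3$, and $10$.*

*Proof.* Differentiating the Gaussian density gives
$$\nabla^jF_v(\theta)=v^{-j/2}\,\mathbb E\big[(L(\theta+\sqrt v\,\xi)-\tfrac12)\,\mathrm{He}_j(\xi)\big],$$
where $\mathrm{He}_j$ is the Hermite tensor, which has mean zero. Every symmetric tensor $A$ satisfies $\mathbb E\langle A,\mathrm{He}_j\rangle^2=j!\|A\|^2$. Apply Cauchy–Schwarz with $|L-\frac12|\leq\frac12$. ∎

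It matters that these are Frobenius bounds. They make Eq. (2) hold with high probability, with an error independent of $d$.

**Lemma 7 (Fixed query).** *Fix $a\in\mathbb R^d$, $s\leq1$, and $w\in\mathbb R^k$ with $v=s-\|w\|^2\geq1/4$. Let $Z$ be a standard Gaussian $d\times k$ matrix. For each $j\in\{0,1,2\}$, with probability at least $1-e^{-u}$,*
$$\|\nabla^jF_v(a+Zw)-\nabla^jF_s(a)\|\leq10\|w\|(1+\sqrt{2u}).$$

*Proof.* The vector $Zw$ has the law of $\|w\|\xi$. By Eq. (2), $h(\xi)=\nabla^jF_v(a+\|w\|\xi)$ has mean $\nabla^jF_s(a)$. Lemma 6 gives $\|\nabla h\|\leq10\|w\|$. Hence $\|h-\mathbb Eh\|$ is $10\|w\|$-Lipschitz, and its mean is at most $10\|w\|$ by Poincaré. Concentration finishes the proof. ∎

The errors in Algorithm 1 are not exactly Gaussian. Write
$$\hat g_t=g_t+\nu_t\zeta_t,\qquad \nu_t=(4mv_t)^{-1/2}\leq m^{-1/2},$$
and let $Z$ have columns $\zeta_1,\dots,\zeta_k$.

**Lemma 8 (Nearly Gaussian errors).** *Given the method's own random draws, the law of $Z$ has relative entropy at most $k\log2$ from the standard Gaussian law.*

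*Proof.* Condition on everything before the probes of call $t$, and put $p(x)=L(\theta_t+\sqrt{v_t}\,x)$. The vectors $U_i=(2Y_i-1)\xi_i$ are i.i.d. Their density relative to $\gamma$ is $p(x)+1-p(-x)\leq2$, so $\mathrm{KL}(U_i\|\gamma)\leq\log2$. Their mean is $2\sqrt{v_t}\,g_t$, so
$$\zeta_t=m^{-1/2}\sum_i(U_i-\mathbb EU_i).$$
For a vector $X$ with differential entropy $h(X)$,
$$\mathrm{KL}(X\|\gamma)=\tfrac12\mathbb E\|X\|^2-h(X)+\tfrac d2\log2\pi.$$
We have $\mathbb E\|\zeta_t\|^2\leq\mathbb E\|U_1\|^2$, and $h(\zeta_t)\geq h(U_1)$ by entropy power. The conditional relative entropy of $\zeta_t$ is therefore at most $\log2$. By convexity, this remains true when we condition only on $\zeta_1,\dots,\zeta_{t-1}$. Sum using the chain rule. ∎

### A.2 Adaptive queries

Lemma 7 cannot be applied at $a_t$, because $a_t$ depends on $Z$. A net of all possible query points would have size exponential in $d$. We instead record, at each step, only the part of the accumulated error that the Hessian passes on to the next gradient.

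*Proof of Theorem 1.* Condition on the method's random draws, and set
$$\kappa=\min\{\varepsilon,\ 1/(20\Lambda^2)\}.$$
The values $f_1,\dots,f_{t-1}$ determine $s_t$, $b_t$, $\alpha_t$, and $v_1,\dots,v_t$. They also determine $w_t=(\alpha_{tj}\nu_j)_{j<t}$, which we pad with zeros to length $k$. By construction,
$$\theta_t=a_t+Zw_t,\qquad v_t=s_t-\|w_t\|^2,\qquad\|w_t\|\leq\Lambda/\sqrt m. \tag{5}$$

*Records.* We define *records* $(f_1,\bar g_1,\dots,f_t,\bar g_t)$ recursively, starting from the empty record. A record of length $t-1$ determines $(s,b,\alpha,v,w)$ through its values. It also determines the reference point
$$\bar a=b+\sum_{j<t}\alpha_j\bar g_j.$$
Fix a smallest $\kappa/2$-net $\mathcal N$ of the ellipsoid
$$\{\nabla^2F_s(\bar a)\,e:\ \|e\|\leq\Lambda\kappa\}.$$
The record is extended by any possible rounded value $f_t$ and any $\bar g_t\in\nabla F_s(\bar a)+\mathcal N$.

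The Gaussian width of the ellipsoid is $\Lambda\kappa\,\mathbb E\|\nabla^2F_s(\bar a)\xi\|\leq3\Lambda\kappa$. Sudakov's inequality gives $\log|\mathcal N|\leq C\Lambda^2$. There are at most $4/\varepsilon$ rounded values. The set $\mathcal R$ of records of length less than $k$ therefore satisfies
$$\log|\mathcal R|\leq Ck\big(\Lambda^2+\log(2/\varepsilon)\big).$$
This set does not depend on the probes.

*A uniform event.* Call a matrix $Z$ *good* if, for every record in $\mathcal R$ and every $j\in\{0,1,2\}$,
$$\|\nabla^jF_v(\bar a+Zw)-\nabla^jF_s(\bar a)\|\leq\kappa/8. \tag{6}$$
Take $u=\log(3|\mathcal R|)+2(k+1)/\eta$. Condition (3) ensures $10\Lambda(1+\sqrt{2u})/\sqrt m\leq\kappa/8$. By Lemma 7 and a union bound, a Gaussian matrix fails to be good with probability at most $e^{-2(k+1)/\eta}$. By Lemma 8 and change of measure, the actual $Z$ fails with probability at most
$$\frac{(k+1)\log2}{2(k+1)/\eta}\leq\frac\eta2.$$

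*Following a record.* Suppose $Z$ is good. We show by induction that some record has the actual values and satisfies $\|g_j-\bar g_j\|\leq\kappa$ at each step.

Assume this for $j<t$, and put $e=a_t-\bar a$. Then $\|e\|\leq\Lambda\kappa\leq1$ and $5\|e\|^2\leq\kappa/4$. By Eq. (5), $g_t=\nabla F_v(\bar a+Zw+e)$. Taylor's theorem, Lemma 6, and Eq. (6) give
$$\|g_t-\nabla F_s(\bar a)-\nabla^2F_s(\bar a)e\|\leq\frac\kappa8+\frac\kappa8\|e\|+5\|e\|^2\leq\frac\kappa2. \tag{7}$$
Some point of $\mathcal N$ lies within $\kappa/2$ of $\nabla^2F_s(\bar a)e$. It gives an extension with $\|g_t-\bar g_t\|\leq\kappa$, which completes the induction.

*Accuracy.* Taylor's theorem also gives
$$\|\nabla F_s(a_t)-\nabla F_s(\bar a)-\nabla^2F_s(\bar a)e\|\leq\kappa/4.$$
With Eq. (7), this yields $\|g_t-\nabla F_s(a_t)\|\leq\kappa\leq\varepsilon$. Expanding both values to first order and using Eq. (6) gives
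$$|F_v(\theta_t)-F_s(a_t)|\leq\frac\kappa8+\frac\kappa8\|e\|+3\|e\|^2\leq\frac\varepsilon2.$$
Finally, the bits of call $t$ have conditional mean $F_{v_t}(\theta_t)$. By Chebyshev's inequality, all $k$ sample means are within $\varepsilon/4$ of these means, except with probability $4k/(m\varepsilon^2)\leq\eta/2$. Rounding adds at most $\varepsilon/4$. Hence $|f_t-F_{s_t}(a_t)|\leq\varepsilon$. ∎

### A.3 Local methods

We build a span method $\mathcal B$ that answers the queries of $\mathcal A$, and then apply Theorem 1. The basic tool is the Gaussian shift identity
$$\mathbb E\,h(\xi+\sqrt2\,y)=\mathbb E[h(\xi)\,\omega_y(\xi)],\qquad \omega_y(\xi)=e^{\sqrt2\langle y,\xi\rangle-\|y\|^2},\qquad\mathbb E\,\omega_y^2=e^{2\|y\|^2}. \tag{8}$$
For $h(\xi)=F_{1/2}(a+\xi/\sqrt2)$, the left side is $F(a+y)$. For $h(\xi)=\nabla F_{1/2}(a+\xi/\sqrt2)$, it is $\nabla F(a+y)$.

*Proof of Theorem 2.* The integers $n,N$, the threshold $W\geq1$, and the step $\tau\leq1/3$ are chosen below. Put $K=kn$ and $\psi(z)=\min\{e^z,W\}$. The function $\psi$ is bounded by $W$ and is $W$-Lipschitz.

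*Construction.* Let $G$ be the matrix whose columns $g_j$ are the gradient answers retained so far. The method $\mathcal B$ cannot read $G$. It maintains an explicit matrix $H$ with $D$ rows and the same number of columns, and we write $\Gamma=H^\top H$. Both $G$ and $H$ start empty. When $\mathcal A$ queries $q_t$, the method performs five steps.

1. **Locate.** Write $q_t=H\alpha_t+p_t$ with $H^\top p_t=0$. Let $a_t=G\alpha_t$.
2. **Sample gradients.** For $n$ fresh Gaussian vectors $\xi_j$, call the oracle at $x_j=a_t+\xi_j/\sqrt2$ with variance $1/2$. Append the gradient answers to $G$.
3. **Measure.** Draw fresh Gaussian vectors $\chi_1,\dots,\chi_N$. Let $V_i$ be the value returned at $a_t+\chi_i/\sqrt2$ with variance $1/2$. For every column $j$ of $G$, call the oracle at $x_j+\tau\chi_i$ with variance $1/2-\tau^2$. Subtract the value returned earlier at $x_j$, divide by $\tau$, and call the result $X_{ij}$.
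4. **Embed.** Enlarge $\Gamma$, keeping its old block and taking the new entries from $I+X^\top X/N$. Append columns to $H$, orthogonal to $p_1,\dots,p_t$, so that $H^\top H=\Gamma$.
5. **Reply.** For $\|x\|\leq r$, write $x=H\beta+p$ with $H^\top p=0$, and answer
$$\varphi_t(x)=\frac1N\sum_{i=1}^NV_i\,\psi\Big(\sqrt2\,(X\beta)_i-\beta^\top(\Gamma-I)\beta\Big).$$

If $\Gamma\succeq I/2$ fails in Step 4, then $\mathcal B$ gives up and makes its remaining calls at the origin, and we return $(0,1)$. Otherwise Step 4 is possible: the old columns are orthogonal to $p_1,\dots,p_t$, and the orthogonal complement of these vectors has dimension at least $K$ once $M\geq K+k$.

Since $\Gamma\succeq I/2$, we have $\|\alpha_t\|\leq\sqrt2R$. Thus $\mathcal B$ is a span method with $\Lambda=\sqrt{2K}R$ and $O(kKN)$ calls. After stage $k$, it makes one more call at $a_k+\xi/\sqrt2$ with variance $1/2$, where $\xi$ is fresh.

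Simulate $\mathcal B$ by Algorithm 1, with accuracy and failure probability both $\tau^2$. Return
$$\hat\theta=\sum_j\alpha_{kj}\hat g_j,\qquad \hat v=1-\sum_j\alpha_{kj}^2\nu_j^2,$$
where $j$ indexes the retained answers. Let $\mathcal E$ be the success event of Theorem 1. Each hidden gradient has norm at most $1$ by Lemma 6, and it is independent of all later Gaussian draws.

*Five error bounds.* Each bound below is on the expectation of an error multiplied by $\mathbf 1_{\mathcal E}$. An error is set to zero if $\mathcal B$ has given up before it is defined.

(i) Let $\Sigma$ be the second-moment matrix of $\nabla F_{1/2}(a_t+\xi/\sqrt2)$ given $a_t$. Let $\Sigma_n$ be its empirical version at the $n$ points of Step 2. By independence, $E_1=\|\Sigma_n-\Sigma\|$ has expectation at most $n^{-1/2}$.

(ii) Let $X^\circ_{ij}=\langle g_j,\chi_i\rangle$. The function
$$\chi\mapsto F_{1/2-\tau^2}(x_j+\tau\chi)-F_{1/2}(x_j)-\tau\langle\nabla F_{1/2}(x_j),\chi\rangle$$
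and its gradient both have mean zero, by Eq. (2). Its Hessian has norm at most $3\tau^2$. Applying Poincaré twice bounds its $L^2$ norm by $3\tau^2$.

Replacing $\nabla F_{1/2}(x_j)$ by an accurate $g_j$ changes the inner product with $\chi_i$ by at most $\tau^2$ in $L^2$, because $\chi_i$ is drawn later. On $\mathcal E$, the two value errors change $X_{ij}$ by at most $2\tau$. Therefore
$$\big\|(X_{ij}-X^\circ_{ij})\mathbf 1_{\mathcal E}\big\|_{L^2}\leq3\tau+\tau^2+2\tau\leq6\tau.$$
So $E_2=\|X-X^\circ\|/\sqrt N$ has expectation at most $6\tau\sqrt K$.

(iii) Given $G$, the product $X^\circ_{ij}X^\circ_{il}$ has mean $\langle g_j,g_l\rangle$ and variance at most $2$. By (ii) and Cauchy–Schwarz, replacing $X^\circ$ by $X$ changes it by at most $12\tau+36\tau^2\leq48\tau$ in $L^1$ on $\mathcal E$. Summing over entries, $E_3=\|\Gamma-I-G^\top G\|$ has expectation at most $K^2(48\tau+2/\sqrt N)$.

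(iv) For $y$ in the column space of $G$ with $\|y\|\leq r$, define
$$\varphi^\circ(y)=\frac1N\sum_iF_{1/2}(a_t+\chi_i/\sqrt2)\,\psi\big(\sqrt2\langle y,\chi_i\rangle-\|y\|^2\big).$$
By Eq. (8), its conditional mean is within $\mathbb E[\omega_y\mathbf 1\{\omega_y>W\}]\leq e^{2r^2}/W$ of $F(a_t+y)$. Let $E_4$ be its largest deviation from that mean over these $y$. The column space has dimension at most $K$. Symmetrization, followed by contraction applied to $\psi-1$, gives
$$\mathbb E\,E_4\leq\frac2{\sqrt N}+4W\,\frac{\sqrt2\,r\sqrt K+r^2}{\sqrt N}\leq12Wr^2\sqrt{K/N}.$$

(v) Put $\Delta(\xi)=F_{\hat v-1/2}(\hat\theta+\xi/\sqrt2)-F_{1/2}(a_k+\xi/\sqrt2)$. Theorem 1, applied to the last call, gives $|\Delta(\xi)|\leq\tau^2$ except with probability $\tau^2$. Always $|\Delta|\leq1$, and $\xi$ is independent of the function $\Delta$. Hence $E_5=\|\Delta\|_{L^2(\gamma)}$ has expectation at most $(\tau^4+\tau^2)^{1/2}\leq2\tau$.

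There are at most $5k$ errors over all stages. By Markov's inequality, with probability at least $1-\tau^2-\eta/2$, the event $\mathcal E$ holds and every error is at most $10k/\eta$ times its bound. We work on this event. The parameters will ensure $E_3\leq1/2$, so $\mathcal B$ never gives up.

*The padding map.* At the end,
$$\tfrac12I\preceq\Gamma-G^\top G\preceq\tfrac32I.$$
Choose a matrix $B$ with $D-d$ rows and $B^\top B=\Gamma-G^\top G$. Choose $p'_1,\dots,p'_k\in\mathbb R^{D-d}$ orthogonal to its columns, with the same Gram matrix as $p_1,\dots,p_k$. This is possible because $D-d\geq K+k$.

The columns of $H$, together with the $p_t$, have the same Gram matrix as the columns of $\binom GB$, together with the $\binom0{p'_t}$. Some orthogonal matrix maps the first family to the second. Let $\Pi$ be its first $d$ rows and $\Pi'$ the remaining rows. Then $\Pi$ is a padding map, and
$$\Pi H=G,\qquad \Pi p_t=0,\qquad\Pi q_t=a_t.$$

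*Accuracy of the replies.* Fix stage $t$, and restrict $G,H,B$ to the columns present at its Step 5. Let $x=H\beta+p$ as in that step. Then $\|\beta\|^2\leq2r^2$ and $\|G\beta\|^2\leq\beta^\top\Gamma\beta\leq r^2$. The Lipschitz bound on $\psi$ gives
$$|\varphi_t(x)-\varphi^\circ(G\beta)|\leq W(\tau^2+2rE_2+2r^2E_3).$$

It remains to compare $G\beta$ with $\Pi x$. Their difference $u=\Pi p$ has norm at most $r$. Since $0=H^\top p=G^\top u+B^\top\Pi'p$, we also have $\|G^\top u\|\leq2r$. The $n$ newest columns of $G$ are within $\tau^2$ of the gradients that define $\Sigma_n$. Therefore
$$u^\top\Sigma u\leq r^2\big(E_1+8/n+2\tau^4\big).$$
By Eq. (8) and Cauchy–Schwarz,
$$|\langle\nabla F(a_t+y),u\rangle|\leq e^{r^2}(u^\top\Sigma u)^{1/2}\qquad\text{whenever }\|y\|\leq r.$$
Integrate along the segment from $G\beta$ to $\Pi x$, which lies in this ball. Combining the estimates yields
$$\begin{aligned}|\varphi_t(x)-F(\Pi(q_t+x))|\leq{}& re^{r^2}\big(E_1+8/n+2\tau^4\big)^{1/2}+e^{2r^2}/W\\&+E_4+W(\tau^2+2rE_2+2r^2E_3).\end{aligned} \tag{9}$$
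For the output, Eq. (8) gives $F_{\hat v}(\hat\theta+y)-F(a_k+y)=\mathbb E[\Delta\,\omega_y]$. The left side of Eq. (4) is thus at most $e^{r^2}E_5$.

*Parameters.* Choose $n$ and $W$ large, then $N$ large, and then $\tau$ small, so that:

- each of the four terms in Eq. (9) is at most $\varepsilon/4$;
- $E_3\leq1/2$ and $e^{r^2}E_5\leq\varepsilon$;
- $\tau^2\leq\min\{\varepsilon,\eta/2\}$.

By (i)–(v), each of $n,W,N,1/\tau$ can be taken polynomial in $k,e^{r^2},1/\varepsilon,1/\eta$. None depends on $d$ or $D$. Theorem 1 then bounds the number of forward evaluations by a polynomial $M\geq K+k$. Condition (3) also gives $1-\hat v\leq\Lambda^2/m\leq\tau^4\leq\varepsilon$. ∎

### A.4 Local and global optimality

*Proof of Corollary 3.* Put $\delta=\varepsilon/8$ and $k=\lfloor4/\varepsilon\rfloor+1$. Start at $q_1=0$, and let $x$ minimize the reply $\varphi_t$. If $\varphi_t(x)\leq\varphi_t(0)-4\delta$, move to $q_t+x$. Otherwise stop, and repeat $q_t$ for the remaining queries. This is a $(k,kr,r)$-local method in every dimension.

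In a $\delta$-accurate run, each move lowers $F\circ\Pi$ by at least $2\delta$. There are at most $4/\varepsilon$ moves, so the method stops. Let $a=\Pi q$ for its output $q$. Then $\|a\|\leq4r/\varepsilon$ and $F(a)\leq F(0)$. Because $\Pi$ maps the ball of radius $r$ onto the ball of radius $r$, the stopping rule gives
$$F(a)\leq\min_{\|y\|\leq r}F(a+y)+6\delta.$$
Apply Theorem 2 with accuracy $\delta$. Equation (4) transfers this inequality to $(\hat\theta,\hat v)$ at an additional cost of $2\delta$. It also gives $F_{\hat v}(\hat\theta)\leq F(a)+\delta$. ∎

*Proof of Corollary 4.* Put $\sigma=\lambda\varepsilon/4$ and $\delta=\lambda\varepsilon/(8R)$. Run $a_{t+1}=a_t-\sigma g_t$ from $a_1=0$ with variance $1$, for $k=\lfloor R^2/\sigma^2\rfloor+1$ calls. This is a $(k,k)$-span method.

In a $\delta$-accurate run, $\|g_t\|\leq1/2+\delta\leq1$. While $F(a_t)>F(\theta^\star)+\varepsilon/2$ and $\|a_t-\theta^\star\|\leq R$, we have
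$$\langle g_t,a_t-\theta^\star\rangle\geq\lambda\varepsilon/2-\delta R\geq\sigma.$$
The squared distance to $\theta^\star$ then falls by at least $\sigma^2$. This cannot happen $k$ times, so some iterate has $F(a_t)\leq F(\theta^\star)+\varepsilon/2$.

Apply Theorem 1 with accuracy $\delta$, and return the pair $(\theta_t,v_t)$ with the smallest $f_t$. Its cost is at most $F(\theta^\star)+\varepsilon/2+3\delta\leq F(\theta^\star)+\varepsilon$. ∎

### A.5 Limits of simulation

The loss in Proposition 5 comes from a problem with two decisions. Take true costs $(1,0)$ and predicted costs
$$\big(\min\{\langle u,\theta\rangle-r+2,\ 2\sqrt d-\|\theta\|\},\ 0\big),$$
with ties assigned to the second decision.

*Proof of Proposition 5.* Since $r\leq\sqrt d/4$, Chebyshev's inequality gives
$$F(ru)\leq\Pr(\langle u,\xi\rangle<-2)+\Pr(\|\xi\|^2>3d)\leq0.023+\frac1{2d}\leq0.03.$$
The zero set of $L$ has positive measure, is invariant under rotations fixing $u$, and lies in $\{\langle u,\theta\rangle>0\}$. Hence $\nabla F(0)=-\mathbb E[\xi\,\mathbf 1\{L(\xi)=0\}]$ is a negative multiple of $u$.

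Fix the algorithm's random draws. We use the spherical cap bound $\Pr(\langle u,e\rangle\geq t)\leq e^{-dt^2/2}$ for a unit vector $e$ and $t\geq0$.

For the first part, the bound shows that a fixed point has cost $0$ with probability at most $e^{-(r-2)^2/8}$. Until the first zero is observed, the algorithm behaves as it does when every answer is $1$. Take a union bound over the $T$ queries and the output of that run.

For the second part, there are at most $2^T$ possible outputs. The inequality $F_{\hat v}(\hat\theta)\leq1/2$ requires $\langle u,\hat\theta\rangle\geq r-2\geq1$. For each output of norm at most $\rho$, this has probability at most $e^{-d/(2\rho^2)}$. A union bound finishes the proof. ∎
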